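# Quasi Stochastic Approximation with Markov Noise: One Signal for Every Finite-State Model

Claude

*Autonomous unpublished manuscript*

***Abstract*— Quasi-stochastic approximation accelerates root finding by replacing noise with a deterministic signal. This paper treats the case in which the signal must first drive a simulated Markov chain, as in TD- and Q-learning. We construct one sequence that can replace the random number generator in every finite-state simulator that compares its input with finitely many real thresholds. If there are $L$ thresholds and the invariant distribution is unique, sample averages along a single trajectory have error $O((\log n)^{3L+12}/n)$. No coupling, contraction or aperiodicity is assumed. A randomized algorithm produces the first $n$ terms in expected time $n^{1+o(1)}$.**

**With suitable step sizes, Lipschitz recursions driven by such a chain converge at rate $(\log n)^{O(L)}/n$ when their mean flow is exponentially stable. This covers Q-learning under a fixed exploring policy. The constants depend on the model. We prove that, for any sequence, this dependence is unavoidable and the power of the logarithm must grow linearly with $L$.**

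## I. Introduction

The algorithm of Robbins and Monro [20] finds a root of a function that can be observed only through noise. In reinforcement learning the noise is usually a Markov chain, and the chain is often simulated. The complete algorithm is then

$$\theta_{n+1}=\theta_n+a_nf(\theta_n,X_n,\xi_n),\qquad X_{n+1}=F(X_n,\xi_n), \tag{1}$$

where $\xi_n\in[0,1)$ comes from a random number generator. With independent uniform inputs, the error is in general no smaller than order $n^{-1/2}$.

Shirodkar and Meyn [22], motivated by Q-learning, proposed to avoid this limit by making the input deterministic. For their continuous-time quasi-stochastic approximation (QSA) algorithm they proved convergence, with rate $1/t$ for linear models. Their central hypothesis is that the signal averages $f$ with a bounded remainder. They also observed that the martingale decomposition used for Markov noise is unavailable for deterministic signals. Related work either assumes an averaging property [5], [15], or derives it for smooth functions of sinusoids, where still faster rates are possible [16].

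This leaves a basic question about (1). Is there a signal, chosen without knowledge of the model, that drives every finite chain with error close to $1/n$? An ordinary low-discrepancy sequence can give the wrong limit, because $X_n$ depends on many consecutive inputs.

The closest earlier results concern Markov chain quasi-Monte Carlo. Completely uniformly distributed inputs give consistency on finite state spaces [8], [19], as do normal sequences for finite automata [1]. These theorems give no rate. Levin [17] constructed a sequence of low discrepancy in every fixed dimension, which handles chains with bounded memory. Sobol' obtained the rate $1/n$ for a regenerative scheme with dyadic transition probabilities (see [7, Sec. 1.1]). Chen [6] improved on the Monte Carlo rate under strong contraction assumptions. Inputs chosen for one given chain are studied in [9], [10], and [18] is a recent survey. Rotor walks [13], [21] have error $O(1/n)$ or nearly so, but they use feedback: each state has its own input stream.

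We answer the question affirmatively. Theorem 2.1 gives one open-loop signal with the following property: *for every finite-state simulator, the inputs that happen to be read in any given state have polylogarithmic discrepancy.* This provides a deterministic substitute for the martingale decomposition, from which rates for (1) follow.

The difficulty is visible in the chain $X_{n+1}=X_n+\mathbf 1\{\xi_n<p\}\pmod 2$. Its trajectories never merge, and for a typical input $X_n$ has $n$ jumps as a function of $p$. One signal must serve all $p$.

Our signal controls this complexity by retracing its steps. It follows a walk on a binary tree, emits a fixed block of inputs at each vertex, and crosses every edge back and forth several times. A semigroup identity shows that a completed excursion leaves the state unchanged. Given the state at the start of the walk, the current state therefore depends on only $O(\log^3n)$ inputs. A second identity shows that the repetitions create only negligible bias. The blocks can then be selected by vector balancing.

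Section II constructs the signal. Section III gives convergence rates and lower bounds, Section IV contains applications, and Section V concludes. Three technical arguments are placed in the Appendix.

## II. A Universal Signal

A *simulator* consists of a state space $\mathsf X=\{1,\dots,s\}$, a map $\varphi\colon\mathsf X\times\{0,1\}^L\to\mathsf X$, and thresholds $p\in[0,1]^L$, where $L\ge1$. Its update function is

$$F(x,u)=\varphi\big(x,\mathbf 1\{u<p_1\},\dots,\mathbf 1\{u<p_L\}\big),\qquad u\in[0,1). \tag{2}$$

Let $P$ be the transition matrix obtained when $u$ is uniform. Sampling the rows of any stochastic matrix by inversion gives a simulator.

The thresholds cut $[0,1)$ into nonempty half-open intervals, called *cells*. On each cell, $F(\cdot,u)$ is a fixed map of $\mathsf X$. For $\delta>0$, let $\mathcal S(s,L,\delta)$ be the class of simulators satisfying at least one of the following:

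(a) Every cell has length at least $\delta$.

(b) Some composition of the maps of cells of length at least $\delta$ is constant.

Every simulator satisfies (a) for some $\delta$. Alternative (b) is included so that moving thresholds may cross in Section III. Write

$$D_n=(\log(n+2))^{3L+12}.$$

**Theorem 2.1:** There is a sequence $\boldsymbol\xi$ in $[0,1)$ with the following property. For all $s,L,\delta$ there is $C<\infty$ such that

$$\Big|\sum_{t=m}^{n-1}\mathbf 1\{X_t=x\}\big(\mathbf 1\{\xi_t<q\}-q\big)\Big|\le CD_n \tag{3}$$

for every simulator in $\mathcal S(s,L,\delta)$, all $0\le m<n$, $x\in\mathsf X$ and $q\in[0,1]$, and every trajectory $X_{t+1}=F(X_t,\xi_t)$ started from an arbitrary $X_m$.

A randomized algorithm outputs such a sequence with probability one. Its first $n$ terms take an expected $n^{1+o(1)}$ bit operations.

The exceptional null set does not depend on the simulator, so the signal is drawn once and then fixed. In this section $C$ and $c$ are positive constants that may depend on $(s,L,\delta)$. The constant in (3) also depends on the signal drawn.

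### A. Minimal words

A *word* is a finite string of inputs, called letters. We write $xw$ for the state reached from $x$ on reading $w$, and $\mu w$ for the image of a distribution $\mu$. Set $\operatorname{Im}w=\{xw:x\in\mathsf X\}$. A word is *minimal* if $|\operatorname{Im}w|$ is the smallest possible. A word that contains a minimal word as a substring is itself minimal.

Part (i) below is a classical property of the minimal ideal of a finite semigroup. Part (ii) is a variant of Friedman's weight argument for road colorings [12].

**Lemma 2.2:** Let $z$ be minimal, let $w$ be any word, and let $\omega$ be a positive multiple of $s!$.

(i) $\operatorname{Im}(wz)=\operatorname{Im}z$, and $(wz)^\omega$ fixes every point of $\operatorname{Im}z$.

(ii) If $\mu P^{s!}=\mu$ and the lengths of $w$ and $z$ are multiples of $s!$, then $\mu wz=\mu z$.

*Proof:* The images of $wz$ and $zwz$ lie in $\operatorname{Im}z$, and equal it by minimality. Thus $wz$ permutes $\operatorname{Im}z$, and the order of this permutation divides $s!$. This proves (i).

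For (ii), consider the finite set of maps induced by the words $w'z$ with $|w'|$ divisible by $s!$. Prefixing a uniform random word of length $s!$ defines a Markov chain on this set. It is irreducible: $z$ leads to every element, and $w'z$ leads back to $z$ because

$$(zw')^{\omega-1}z\cdot w'z=z(w'z)^\omega=z$$

as maps. Invariance of $\mu$ says that $\tau\mapsto\mu\tau$ is harmonic for this chain. It is therefore constant. ∎

**Lemma 2.3:** Consider a simulator in $\mathcal S(s,L,\delta)$, and let $k$ be a multiple of $s!$. A uniform random word of length $k$ is minimal with probability at least $1-Ce^{-ck}$. Each row of $P^k$ is within $Ce^{-ck}$ in total variation of a distribution invariant for $P^{s!}$.

*Proof:* There are only $s^s$ maps of $\mathsf X$. Hence some string of at most $s^s$ cells, each of length at least $\delta$, gives a minimal word. The probability that this string never occurs is at most $(1-\delta^{s^s})^{\lfloor k/s^s\rfloor}$.

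Under (b), minimal words are constant maps, and the second claim follows by coupling. Under (a), the closed classes of $P^{s!}$ are aperiodic, and its nonzero entries are at least $\delta^{s!}$. A power of this matrix, with exponent depending only on $s$, is positive within each closed class and leads from every state into a closed class with positive probability. These probabilities are bounded below in terms of $s$ and $\delta$, which gives uniform geometric convergence. ∎

### B. Layout of the signal

The signal is a concatenation of *stages* $H=4,5,\dots$. Stage $H$ uses an integer $\sigma=\sigma_H$, specified in Section II-C, which tends to infinity and satisfies $\sigma^\sigma\le H$. Put

$$\omega=\sigma!\le H,\qquad k=\omega\lceil H^2/\omega\rceil\in[H^2,2H^2],\qquad N=2^H,$$

and let $\mathbb G=\{0,1/N,\dots,1\}$.

A *block* is a word of $k$ letters from $\mathbb G\setminus\{1\}$. The symbols $\zeta,\zeta_1,\zeta_2,\dots$ denote independent uniform blocks. A *grid simulator* is one with $p\in\mathbb G^L$. For a grid simulator, each cell has the same probability under a uniform grid letter as under a uniform real letter.

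Attach a block $z_v$ to each vertex $v$ of the complete binary tree of depth $H$ with root $o$. Let $E_v$ be the empty word if $v$ is a leaf, and otherwise set

$$E_v=\prod_{u\text{ child of }v}\Big[z_u\,E_u\,z_v\,(z_uz_v)^{\omega-1}\Big], \tag{4}$$

where the product is concatenation, left child first. **Stage $H$ is the word $z_oE_o$.**

The bracket in (4) is called the *factor* of $u$. Its $2\omega$ blocks outside $E_u$ are said to *belong to* $u$. The length of the stage lies between $N$ and $8H^3N$.

Write $v'$ and $v''$ for the parent and grandparent of $v$. Given the state $x_0$ at the start of the stage, define

$$Y_v=x_0z_o\cdots z_{v'}z_v,$$

using only the blocks on the path from $o$ to $v$.

**Lemma 2.4:** Suppose $s\le\sigma$ and all $z_v$ are minimal. For each $u\ne o$, the blocks belonging to $u$ are read in the same states as when $(z_uz_{u'})^\omega$ is read from $Y_{u'}$.

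*Proof:* We show by induction from the leaves that $E_v$ fixes every point of $\operatorname{Im}z_v$. If this holds for a child $u$, then $z_uE_u$ acts as $z_u$. The factor of $u$ then acts as $(z_uz_v)^\omega$, which fixes every point of $\operatorname{Im}z_v$ by Lemma 2.2(i). This completes the induction.

Descending from the root, it follows that both factors in $E_v$ are entered at $Y_v$, and that $E_u$ is entered and left at $Y_u$. Deleting $E_u$ from the factor of $u$ gives the claim. ∎

Let $\nu_{y,x}(w;q)$ be the number of letters smaller than $q$ that are read in state $x$ when $w$ is read from $y$. For fixed $x$, set

$$g_q(y,z,\tilde z)=\nu_{yz,x}\big((\tilde zz)^\omega;q\big).$$

For a function $g$ of these three arguments and a vertex $v$ of depth at least two, write $g[v]=g(Y_{v''},z_{v'},z_v)$. Under the hypotheses of Lemma 2.4, the blocks belonging to $v$ contribute exactly $(g_q-qg_1)[v]$ to the sum in (3).

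The next lemma shows that this contribution is almost centered, although its blocks are repeated.

**Lemma 2.5:** For a grid simulator in $\mathcal S(s,L,\delta)$ with $s\le\sigma$, any $q\in\mathbb G$ and any $y\in\mathsf X$,

$$\big|\mathsf E\,(g_q-qg_1)(y\zeta_1,\zeta_2,\zeta_3)\big|\le C\omega ke^{-ck}.$$

*Proof:* We have $|g_q-qg_1|\le2\omega k$. By Lemma 2.3 we may replace $y\zeta_1$, within the stated error, by a state $Y$ that is independent of $(\zeta_2,\zeta_3)$ and whose law $\mu$ is invariant for $P^{s!}$.

Consider one of the $\omega$ copies of $\zeta_3$. It is entered at a state $Yw\zeta_2$, where $w$ is a possibly empty concatenation of copies of $\zeta_2$ and $\zeta_3$. Given both blocks, this state has law $\mu w\zeta_2$. By Lemma 2.2(ii), that law equals $\mu\zeta_2$ whenever $\zeta_2$ is minimal.

Up to an error $Cke^{-ck}$, the mean contribution of this copy is therefore that of $\zeta_3$ read from $Y\zeta_2$. The latter is zero, since each letter is then independent of the state in which it is read and is smaller than $q$ with probability $q$.

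Each of the $\omega$ copies of $\zeta_2$ is entered at a state of the form $Yw\zeta_3$. The same argument applies with the two blocks exchanged. ∎

### C. Selection of the blocks

We use a selection rule that combines two-choice thinning [11] with the self-balancing walk of [2].

Let $V_1,\dots,V_M$ map a finite set $\mathsf Z$ into the Euclidean unit ball of $\mathbb R^J$, and let $\bar V_t$ be the mean of $V_t$ over $\mathsf Z$. Fix $B\ge1$ and put $S_0=0$. Step $t$ is as follows:

1. Draw $z,\tilde z$ independently and uniformly from $\mathsf Z$.
2. Let $b$ be $\langle S_{t-1},V_t(z)-V_t(\tilde z)\rangle/B$, truncated to $[-1,1]$.
3. Set $z_t=z$ with probability $(1-b)/2$, and $z_t=\tilde z$ otherwise.
4. Set $S_t=S_{t-1}+V_t(z_t)-\bar V_t$.

**Lemma 2.6:** With probability at least $1-M(|\mathsf Z|^2+2J)e^{-B/32}$, we have $\max_t\|S_t\|_\infty\le B$.

The proof is in Appendix A. We next describe the quantities to be balanced.

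For a map $\tau\colon\mathsf X\to\mathsf X$, let $A_\tau(z)$ be the indicator that $z$ acts as $\tau$. The *features* of a block are the numbers

$$A_\tau(z)\quad\text{and}\quad A_\tau(z)\,\nu_{y,x}(z;q)/k,$$

indexed by $\tau$ and by $(\tau,y,x)$ respectively. They lie in $[0,1]$.

A *type* is a tuple $(s,L,\varphi,x_0,y_0,W,\tilde W)$, where $x_0,y_0$ are states and $W,\tilde W$ are features. Its *test* at a vertex $v$ of depth at least two is

$$T_v(z)=\mathbf 1\{Y_{v''}=y_0\}\,W(z_{v'})\,\tilde W(z), \tag{5}$$

regarded as a function of $(p,q)\in\mathbb G^{L+1}$. Define $\sigma_H$ as the largest $\sigma$ for which there are at most $H$ types with $s,L\le\sigma$. There are four types for $\sigma=1$ and at least $\sigma^\sigma$ in general, so $\sigma_H$ has the properties stated earlier.

To treat all thresholds at once we use a dyadic decomposition, as in [3]. Identify $\mathbb G$ with $\{0,\dots,N\}$. For $j\ge1$, let $j^-$ be $j$ with its lowest nonzero binary digit cleared. Define

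$$\Delta h(0)=h(0),\qquad \Delta h(j)=h(j)-h(j^-).$$

For a function on $\mathbb G^{L+1}$, apply $\Delta$ in every coordinate. Telescoping shows that each value of $h$ is a sum of at most $(H+1)^{L+1}$ entries of $\Delta h$.

The test (5) depends on each coordinate of $(p,q)$ only through comparisons with at most $(H+1)k$ letters, namely those of $z$ and of the blocks at the ancestors of $v$. An entry of $\Delta T_v(z)$ thus vanishes unless, in every coordinate, either $j=0$ or $[j^-,j)$ contains one of these letters. A letter lies in at most $H+1$ such intervals, and $1+(H+1)^2k\le9H^4$. Hence $\Delta T_v(z)$ has at most $(9H^4)^{L+1}$ nonzero entries. Each has absolute value at most $2^{L+1}$, so

$$\|\Delta T_v(z)\|_2\le(6H^2)^{L+1}.$$

Let $V_v(z)$ be the concatenation, over all types with $s,L\le\sigma$, of the vectors

$$\frac{\Delta T_v(z)}{H(6H^2)^{L+1}}.$$

Then $\|V_v(z)\|_2\le1$.

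**The blocks are chosen level by level.** At depths 0 and 1 they are uniform. At each greater depth, the functions $V_v$ are determined by the earlier levels, and we apply the selection rule from left to right with $B=128H^3$.

**Lemma 2.7:** Almost surely, the following holds for all large $H$. For each type with $s,L\le\sigma$, each $(p,q)\in\mathbb G^{L+1}$, and each initial segment $I$ of a level of depth at least two,

$$\Big|\sum_{v\in I}\big(T_v(z_v)-\mathsf E_\zeta T_v(\zeta)\big)\Big|\le CH^{3L+7}.$$

*Proof:* Apply Lemma 2.6 to each level, conditionally on the earlier ones. Here $M\le2^H$, $|\mathsf Z|\le2^{2H^3}$ and $J\le H(N+1)^{\sigma+1}$, while $e^{-B/32}=e^{-4H^3}$. The failure probabilities are summable over all levels and stages, so only finitely many failures occur. On a successful level, undoing the normalization and the transform gives the bound $(H+1)^{L+1}H(6H^2)^{L+1}B$. ∎

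*Proof of Theorem 2.1:* It suffices to treat rational $\delta$. Stage $H$ draws at most $2^{H+2}$ uniform blocks, and there are at most $C(N+1)^L$ grid simulators with given $s$ and $L$. Since $k\ge H^2$, Lemma 2.3 and the Borel–Cantelli lemma apply. Almost surely, for all large $H$, every block drawn is minimal for every grid simulator in $\mathcal S(s,L,\delta/2)$.

Fix an outcome for which this holds for all classes and for which Lemma 2.7 holds. Given $(s,L,\delta)$, consider a stage late enough that both conclusions apply, $\sigma\ge\max(s,L)$, and $1/N\le\delta/2$.

Round $p$ and $q$ up to the grid. No comparison with a letter of this stage changes, and the rounded simulator lies in $\mathcal S(s,L,\delta/2)$. The sum in (3) over any part of the stage changes by at most $8H^3$. We may therefore assume that $(p,q)\in\mathbb G^{L+1}$.

*Sums along one level.* Let $\mathcal V$ be the span of the functions $\mathbf 1\{y=y_0\}W(z)\tilde W(\tilde z)$. For $g\in\mathcal V$, let $\|g\|$ be the least sum of absolute coefficients in a representation, so that $\sup|g|\le\|g\|$.

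Once $y$ and the maps induced by $z$ and $\tilde z$ are given, the entry states of the $2\omega$ blocks in $g_q$ are determined. Thus $g_q\in\mathcal V$ and $\|g_q\|\le C\omega k\le CH^3$.

Define

$$\mathcal Rg(y,z,\tilde z)=\mathsf E\,g(yz,\tilde z,\zeta).$$

The indicator $\mathbf 1\{yz=y_0\}$ is a sum of at most $s^{s+1}$ terms $\mathbf 1\{y=y_1\}A_\tau(z)$. Hence $\mathcal R$ maps $\mathcal V$ into itself with norm at most $s^{s+1}$.

Let $I$ be an initial segment at depth at least three, and let $I'$ consist of the first $\lfloor|I|/2\rfloor$ vertices of the level above. Since $\mathsf E_\zeta\, g(Y_{v''},z_{v'},\zeta)=(\mathcal Rg)[v']$, Lemma 2.7 gives

$$\sum_{v\in I}g[v]=2\sum_{u\in I'}(\mathcal Rg)[u]+O(H^{3L+7}\|g\|). \tag{6}$$

At depth five or more, apply (6) three times to $g_q$, and do the same with $q$ replaced by 1. We have

$$\mathcal R^3g(y,z,\tilde z)=\mathsf E\,g(yz\tilde z\zeta_1,\zeta_2,\zeta_3),$$

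so Lemma 2.5 yields

$$\Big|\sum_{v\in I}(g_q-qg_1)[v]\Big|\le CH^{3L+10}+C2^H\omega ke^{-ck}\le CH^{3L+10}. \tag{7}$$

*Prefixes of a stage.* The factors of the vertices at one level occupy disjoint time intervals, in left-to-right order. A prefix of the stage therefore contains the complete factors of an initial segment of that level, and part of at most one more. The blocks belonging to that last vertex contribute at most $2\omega k$. Depths at most four contribute $O(\omega k)$ in total. Summing (7) over the other levels bounds every prefix sum by $CH^{3L+11}$, for every $x_0$.

*Arbitrary starting points.* Start from any state at any time in the stage. Within $2k$ steps, either the interval of summation ends or a complete block $z$ has been read. In the second case the state lies in $\operatorname{Im}z$. By Lemma 2.2(i), this is also the image of the whole prefix ending with that block. The trajectory thus agrees from then on with one started from some $x_0$ at the beginning of the stage, and its sum is a difference of two prefix sums.

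Finally, only stages with $H=O(\log(n+2))$ meet $[m,n)$. The finitely many early stages contribute at most their total length. Summing over stages proves (3). The running time is verified in Appendix B. ∎

### D. Sample averages

For a function $g$ on $\mathsf X\times[0,1)$, let $\|g\|_{\rm BV}$ be its supremum norm plus the largest total variation of the functions $g(x,\cdot)$.

**Corollary 2.8:** Suppose that a simulator in $\mathcal S(s,L,\delta)$ has a unique invariant distribution $\pi$. Put $h(x)=\int_0^1g(x,u)\,du$. For the signal and trajectories of Theorem 2.1,

$$\Big|\sum_{t=m}^{n-1}\big(g(X_t,\xi_t)-\pi(h)\big)\Big|\le C\|g\|_{\rm BV}D_n.$$

*Proof:* We use Poisson's equation, as is done for Markov noise in [4] and for rotor walks in [13]. Under either (a) or (b), some state is reached from every state within $s^s$ steps with probability at least $\delta^{s^s}$. Hence $\hat h-P\hat h=h-\pi(h)$ has a solution with $\|\hat h\|_\infty\le C\|h\|_\infty$. Set

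$$G(x,u)=g(x,u)-h(x)+\hat h(F(x,u))-P\hat h(x).$$

Then

$$g(X_t,\xi_t)-\pi(h)=G(X_t,\xi_t)+\hat h(X_t)-\hat h(X_{t+1}).$$

The last two terms telescope. Each $G(x,\cdot)$ has integral zero and variation at most $C\|g\|_{\rm BV}$. Koksma's inequality [14, Ch. 2] bounds its sum over the inputs read in state $x$ by this variation times the supremum over $q$ of the left side of (3). ∎

## III. Rates of Convergence

We now allow the thresholds to depend on the current estimate, as they do when a policy is adapted during learning. With $F_\theta$ given by (2) for fixed $\varphi$ and thresholds $p(\theta)$, consider the recursion in $\mathbb R^d$

$$\theta_{n+1}=\theta_n+a_nf(\theta_n,X_n,\xi_n),\qquad X_{n+1}=F_{\theta_n}(X_n,\xi_n). \tag{8}$$

The following assumptions are imposed, for some $\ell<\infty$ and all $\theta,\theta',x,u$.

(A1) The simulators $F_\theta$ lie in one class $\mathcal S(s,L,\delta)$. Each has a unique invariant distribution $\pi_\theta$, and
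$$\|p(\theta')-p(\theta)\|_\infty\le\ell\|\theta'-\theta\|/(1+\|\theta\|).$$

(A2) $\|f(\theta',x,u)-f(\theta,x,u)\|\le\ell\|\theta'-\theta\|$ and $\|f(\theta,\cdot,\cdot)\|_{\rm BV}\le\ell(1+\|\theta\|)$.

(A3) Let $\bar f(\theta)=\sum_x\pi_\theta(x)\int_0^1f(\theta,x,u)\,du$. There are $\theta^*$ and $K,\lambda_0,\lambda,r_0>0$ such that all solutions of $\dot\vartheta=\bar f(\vartheta)$ satisfy
$$\|\vartheta(t)-\theta^*\|\le Ke^{-\lambda_0t}\|\vartheta(0)-\theta^*\|,\qquad t\ge0.$$
The same holds with $\lambda$ in place of $\lambda_0$ when $\|\vartheta(0)-\theta^*\|\le r_0$.

(A4) The step sizes are positive and nonincreasing, $a_n=O(n^{-c})$ for some $c>0$, and $a_{n+1}^{-1}-a_n^{-1}\to\gamma\in[0,\lambda)$.

If $p$ is constant, (A1) requires only a unique invariant distribution. If $p$ varies, the common $\delta$ is a real restriction: distinct thresholds may approach each other only where (b) holds. Alternative (b) holds, for example, when a fixed interval of inputs restarts the system from a given state.

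Assumption (A4) covers $a_n=\kappa/(n+1)$ with $\kappa\lambda>1$, which corresponds to the eigenvalue condition of [22]. It also covers

$$a_n=\frac{\log(n+3)}{n+3}, \tag{9}$$

for which $\gamma=0$ and no knowledge of $\lambda$ is needed.

**Theorem 3.1:** Let $\boldsymbol\xi$ be the signal of Theorem 2.1. Under (A1)–(A4), from every initial condition,

$$\|\theta_n-\theta^*\|=O\big(a_n(\log n)^{9L+36}\big).$$

Neither the growth of the exponent with $L$ nor the dependence of the constants on the thresholds can be removed.

**Theorem 3.2:** Let $\boldsymbol\xi$ be any sequence in $[0,1)$.

(i) For each $L$ there are a simulator with $L$ thresholds and a unique invariant distribution $\pi$, and a function $h$ on its states, such that
$$\limsup_{n\to\infty}\ (\log n)^{-c}\Big|\sum_{t<n}\big(h(X_t)-\pi(h)\big)\Big|=\infty\qquad\text{for all }c<L/2.$$
For $f=h(x)-\theta$ and $a_n=\kappa/(n+1)$ with $\kappa>1$, the error in (8) is not $O((\log n)^c/n)$ for any $0\le c<L/2-1$.

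(ii) For each integer $r\ge1$ there is $c_r>0$ such that the following holds for all large $n$. For some two-state simulator with at most $4r+1$ thresholds, and some $X_0$, $x$ and $q$, the left side of (3) with $m=0$ is at least $c_rn^{1/2-1/(2r+2)}$.

Thus each fixed model admits a rate close to $1/n$, while for large $L$ a bound uniform in the thresholds cannot be much better than $n^{-1/2}$. Theorem 3.2 is proved in Appendix C.

For the proof of Theorem 3.1, translate so that $\theta^*=0$. Constants may now also depend on the data in (A1)–(A4).

The field $\bar f$ is globally Lipschitz. Indeed, if $\hat h$ solves Poisson's equation for $P_\theta$, then

$$\pi_{\theta'}(h)-\pi_\theta(h)=\pi_{\theta'}(P_{\theta'}-P_\theta)\hat h.$$

This gives $\|\pi_{\theta'}-\pi_\theta\|_1\le C\|\theta'-\theta\|/(1+\|\theta\|)$, and the claim follows from (A2). Also, $\bar f(0)=0$ by (A3).

**Lemma 3.3:** There are $\varepsilon_0>0$ and $C<\infty$ such that, whenever $m<n$, $D\ge D_n$ and $(n-m)a_mD\le\varepsilon\le\varepsilon_0$,

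$$\max_{m\le j\le n}\Big\|\sum_{t=m}^{j-1}a_t\big(f(\theta_t,X_t,\xi_t)-\bar f(\theta_t)\big)\Big\|\le Ca_mD^2(1+\|\theta_m\|)+C\varepsilon(n-m)a_m\|\theta_m\|.$$

*Proof:* Denote the left side by $\mathcal E$. Put $M=n-m$, $\rho=1+\|\theta_m\|$ and $R=\max_{m\le t\le n}\|\theta_t-\theta_m\|$.

Call $t\in[m,n)$ *exceptional* if $\xi_t$ is within $\ell R/\rho$ of some $p_i(\theta_m)$. Theorem 2.1, applied to a one-state simulator, bounds the number of exceptional times by $C(MR/\rho+D)$. At all other times, (A1) gives $X_{t+1}=F_{\theta_m}(X_t,\xi_t)$.

Apply Corollary 2.8 to each run of non-exceptional times, and bound each exceptional term by $C\rho$. All partial sums of $f(\theta_m,X_t,\xi_t)-\bar f(\theta_m)$ are then bounded by $C(\rho D^2+DMR)$. Replacing $\theta_m$ by $\theta_t$ costs at most $CMR$. Since $a_t$ is nonincreasing, summation by parts gives

$$\mathcal E\le Ca_m\rho D^2+C\varepsilon R.$$

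The recursion itself gives

$$R\le\mathcal E+Ca_mM(\|\theta_m\|+R).$$

Since $a_mM\le\varepsilon$, for small $\varepsilon_0$ we obtain $R\le2\mathcal E+Ca_mM\|\theta_m\|$. Substitute this in the bound on $\mathcal E$, and absorb the term $C\varepsilon\mathcal E$ into the left side. ∎

*Proof of Theorem 3.1:* Choose $T$ large, and then $\alpha\in(0,1/2)$ small, so that

$$K(e^{-\lambda_0T}+2\alpha)<1,\qquad K(e^{-\lambda T}+2\alpha)<e^{-\gamma T}. \tag{10}$$

Let $n_0=1$, and let $n_{i+1}$ be the first $n$ with $\sum_{t=n_i}^{n-1}a_t\ge T$. By (A4), $a_t\ge c/t$, so $n_{i+1}=O(n_i)$. Also, $a_t/a_{t+1}=1+(\gamma+o(1))a_t$, so $a_{n_i}/a_{n_{i+1}}\to e^{\gamma T}$. The numbers $\eta_i=a_{n_i}D_{n_{i+1}}^3$ therefore satisfy

$$\eta_i\to0,\qquad \eta_{i+1}/\eta_i\to e^{-\gamma T}. \tag{11}$$

Fix $\varepsilon\le\min(\varepsilon_0,1)$, and put $a=a_{n_i}$, $D=D_{n_{i+1}}$ and $e_i=\max_{n_i\le n\le n_{i+1}}\|\theta_n\|$. The interval $[n_i,n_{i+1})$ has length at most $C_T/a$. For large $i$, cut it into at most $C_TD/\varepsilon$ windows of length at most $\varepsilon/(aD)$.

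Summing Lemma 3.3 over these windows bounds every partial sum of the weighted noise by

$$C_T\big[\varepsilon e_i+\eta_i(1+e_i)/\varepsilon\big], \tag{12}$$

where $C_T$ does not depend on $\varepsilon$ or $i$.

Let $\vartheta$ solve the mean flow with $\vartheta(0)=\theta_{n_i}$, and put $u_n=\sum_{t=n_i}^{n-1}a_t$. Since $\bar f$ is Lipschitz and vanishes at the origin, the Euler scheme for $\vartheta$ has error at most $C_Ta\|\theta_{n_i}\|$ on this interval. By the discrete Gronwall inequality, $\|\theta_n-\vartheta(u_n)\|$ is also bounded by (12), with a larger $C_T$.

Choose $\varepsilon$ with $C_T\varepsilon\le\alpha/2$. For all large $i$,

$$\|\theta_n-\vartheta(u_n)\|\le\alpha e_i+C'\eta_i,\qquad n_i\le n\le n_{i+1}.$$

With (A3), this gives $e_i\le2K\|\theta_{n_i}\|+2C'\eta_i$, and then

$$\|\theta_{n_{i+1}}\|\le K(e^{-\lambda_0T}+2\alpha)\|\theta_{n_i}\|+2C'\eta_i.$$

By (10) and (11), $\theta_{n_i}\to0$. The last inequality therefore holds eventually with $\lambda$ in place of $\lambda_0$. Dividing it by $\eta_{i+1}$, and using (10) and (11) again, shows that $\|\theta_{n_i}\|=O(\eta_i)$. Hence $e_i=O(\eta_i)$. Finally, $\eta_i=O(a_nD_n^3)$ for $n_i\le n\le n_{i+1}$. ∎

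## IV. Applications

The same signal is used in all of the following examples.

### A. Q-learning and TD-learning

Consider a finite Markov decision process with cost $c$ and discount factor $\beta<1$. Fix a randomized policy under which the chain of state-action pairs is irreducible, with invariant distribution $\pi$. Simulate this chain by inversion, using $L$ thresholds. For a pair $x$, let $F^{\circ}(x,u)$ be the state component of the next pair. Q-learning along one trajectory is (8) with

$$f(\theta,x,u)=\mathbf e_x\Big[c(x)+\beta\min_b\theta\big(F^{\circ}(x,u),b\big)-\theta(x)\Big],$$

where $\mathbf e_x$ is a coordinate vector.

Assumptions (A1) and (A2) are immediate. The mean field is $\operatorname{diag}(\pi)(\mathcal T\theta-\theta)$, where the Bellman operator $\mathcal T$ is a $\beta$-contraction in the maximum norm with fixed point $Q^*$. Differentiating at a coordinate of largest error gives (A3) with $\lambda_0=\lambda=(1-\beta)\min_x\pi(x)$. With the step size (9),

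$$\|\theta_n-Q^*\|=O\big((\log n)^{9L+37}/n\big).$$

Neither the signal nor the step size depends on the model, the cost or the discount factor.

The same rate holds for on-policy discounted TD(0) on a finite irreducible chain with linearly independent basis functions. Its mean field is affine with a Hurwitz matrix [23].

### B. Markov chain Monte Carlo

A Metropolis–Hastings step on a finite set uses one input to select a proposal by inversion and a second to accept or reject it. Adding the pairs (current state, possible proposal) as intermediate states gives a simulator of period two. If the original chain is irreducible, so is the enlarged one. Corollary 2.8 then bounds the error of every sample average by $O((\log n)^{3L+12}/n)$. The target probabilities may be arbitrary real numbers, and trajectories from different initial states need never meet.

## V. Conclusions

One open-loop signal gives a rate within logarithmic factors of $1/n$ for every fixed finite-state simulator with a unique invariant distribution, and for the stable recursions of Section III that it drives. Apart from these factors, the acceleration found in [22] survives the passage through a Markov chain.

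The results are asymptotic. Our guarantee for a given $(s,L)$ begins only at a stage with $H\ge s^{s2^L}$, and we make no claim about practical run lengths. Three questions remain open:

(i) What is the best exponent in (3), between $L/2$ and $3L+12$, and can moderate constants be achieved?

(ii) Can moving thresholds be allowed to cross when trajectories do not merge?

(iii) Which models with infinite state spaces, such as queueing networks, admit a comparable signal?

## Appendix

### A. Proof of Lemma 2.6

Put $U_t=V_t(z_t)-\bar V_t$. Let $\Sigma_t$ be the covariance matrix of $V_t$ under the uniform distribution, so that $0\preceq\Sigma_t\preceq I$. Let $\mathcal G_t$ be the event that

$$|\langle S_{i-1},V_i(z)-V_i(\tilde z)\rangle|\le B\quad\text{for all }i\le t\text{ and all }z,\tilde z\in\mathsf Z.$$

This event is determined before step $t$, and on it no truncation occurs at that step. Conditionally on the past, on $\mathcal G_t$,

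$$\mathsf E\,U_t=-\Sigma_tS_{t-1}/B,\qquad \mathsf E\langle y,U_t\rangle^2\le2y^{\top}\Sigma_ty.$$

The first identity holds because the difference of the two candidate vectors has covariance $2\Sigma_t$. The second holds because $z_t$ is one of two uniform samples.

For $\|y\|_2\le1/2$ we have $|\langle y,U_t\rangle|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathsf E\big[\mathbf 1_{\mathcal G_t}e^{\langle y,S_t\rangle}\big]\le e^{2y^{\top}\Sigma_ty}\,\mathsf E\big[\mathbf 1_{\mathcal G_{t-1}}e^{\langle(I-\Sigma_t/B)y,\,S_{t-1}\rangle}\big].$$

Since $\|(I-\Sigma_t/B)y\|_2^2\le\|y\|_2^2-y^{\top}\Sigma_ty/B$, induction bounds the left side by $\exp(2B\|y\|_2^2)$. Taking $y=w/16$ with $\|w\|_2\le2$ gives

$$\mathsf P\big(\mathcal G_t\cap\{\langle w,S_t\rangle>B\}\big)\le e^{-B/32}.$$

Apply this with $w=V_{t+1}(z)-V_{t+1}(\tilde z)$ to bound the probability of $\mathcal G_t\setminus\mathcal G_{t+1}$. Apply it with the $2J$ signed coordinate vectors to control $\|S_t\|_\infty$ on $\mathcal G_t$. A union bound over $t$ completes the proof. ∎

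### B. Running time

Each candidate vector $V_v(z)$ is supported on $H^{O(\sigma)}$ positions, which can be listed from the letters on the path to $v$. The selection rule needs $S_{t-1}$ only at these positions. The sum of the vectors already selected is kept in a sparse dictionary.

It remains to evaluate the sum of their means. For each type, this is a multiple of $\Delta(\Lambda\cdot\mathsf E\tilde W(\zeta))$, where

$$\Lambda=\sum_{u}\mathbf 1\{Y_{u''}=y_0\}W(z_{u'})$$

and $u$ runs over the vertices to the left of $v$ in its level.

The transform of each summand of $\Lambda$ has the same sparsity as that of a test. We store $\Delta\Lambda$, and recover any value of $\Lambda$ from at most $(H+1)^{\sigma+1}$ entries. A value of $\mathsf E\tilde W(\zeta)$ is computed by $k$ steps of dynamic programming over the $s^s\le H$ maps of $\mathsf X$. Each required entry is a signed sum of at most $2^{\sigma+1}$ products of such values.

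All numbers are rationals with $H^{O(1)}$ bits, and the final coin can be tossed exactly in expected time $H^{O(1)}$. The expected cost per vertex is thus $H^{O(\sigma)}$, which is $2^{o(H)}$ because $\sigma^\sigma\le H$. A stage has fewer than $2^{H+1}$ vertices, and the first $n$ terms use only stages with $H\le\log_2n+4$. The total is $n^{1+o(1)}$. ∎

### C. Proof of Theorem 3.2

*Part (i).* We use Roth's theorem in the following form [14, Ch. 2]. For any sequence in $[0,1)^L$ there are infinitely many $n$ for which the number of its first $n$ points in some box $[0,p)$ differs from $n\prod_ip_i$ by at least $c_L(\log n)^{L/2}$.

Put $y_t=(\xi_t,\dots,\xi_{t+L-1})$. For $n\ge16$, let

$$d_n(p)=\#\{t<n:y_t\in[0,p)\}-n\prod_ip_i,\qquad \psi(n)=\frac{(\log n)^{L/2}}{\log\log n}.$$

Suppose that $\sup_n|d_n(p)|/\psi(n)$ is finite for every $p\in(0,1)^L$. By Baire's theorem, this supremum is bounded by one constant on a dense subset of some open box. Each $d_n$ is continuous under coordinatewise limits from below, so the bound holds throughout that box.

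Choose a half-open box $\mathcal B$ whose closure lies inside it. By inclusion-exclusion, all half-open sub-boxes of $\mathcal B$ have counting error $O(\psi(n))$, uniformly. The points $y_t$ that fall in $\mathcal B$ form a subsequence of positive density. After rescaling $\mathcal B$ to the unit cube, the first $n$ of them have counting error $O(\psi(n))$ in every box. This contradicts Roth's theorem. Hence $|d_n(p)|/\psi(n)$ is unbounded for some $p$.

For this $p$, define a simulator on $\{0,1\}^L$ by

$$X^1_{t+1}=\mathbf 1\{\xi_t<p_1\},\qquad X^i_{t+1}=X^{i-1}_t\,\mathbf 1\{\xi_t<p_i\}\quad(2\le i\le L).$$

It forgets its initial state in $L$ steps, so $\pi$ is unique. With $h(x)=x^L$ we have $h(X_{t+L})=\mathbf 1\{y_t\in[0,p)\}$ and $\pi(h)=\prod_ip_i$. This proves the first claim.

For the second, the errors $\tilde\theta_t=\theta_t-\pi(h)$ satisfy

$$\sum_{t<n}\big(h(X_t)-\pi(h)\big)=\frac n\kappa\tilde\theta_n+\Big(1-\frac1\kappa\Big)\sum_{t<n}\tilde\theta_t.$$

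If $\tilde\theta_n=O((\log n)^c/n)$ with $c\ge0$, the right side is $O((\log n)^{c+1})$. This forces $c\ge L/2-1$.

*Part (ii).* We use a rank argument of the kind behind Welch's bound [24]. Implied constants depend only on $r$. Let $\mathcal D$ be the supremum of the left side of (3) over the choices allowed in the statement.

Let $j$ be the least integer with $M:=\binom jr\ge4n/(j+1)$, and put $\varepsilon=1/(j+1)$. Both $M$ and $\varepsilon n$ are of exact order $n^{r/(r+1)}$. We may assume $\mathcal D\le\varepsilon n$, since otherwise there is nothing to prove. Divide $[0,1)$ into intervals $I_0,\dots,I_j$ of length $\varepsilon$, with $I_0=[0,\varepsilon)$.

For $A\subset\{1,\dots,j\}$ with $|A|\le2r$, define a simulator on $\{0,1\}$, started at 1. It moves to 1 on inputs in $I_0$, moves to 0 on inputs in $\bigcup_{i\in A}I_i$, and otherwise stays put. It has at most $4r+1$ thresholds.

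Let $N_0,N_1$ be its occupation times before time $n$, and let $K_A$ count the inputs in $I_0$ read in state 1. Then $K_A=\varepsilon N_1+O(\mathcal D)$. The numbers of transitions $1\to0$ and $0\to1$ are $|A|\varepsilon N_1+O(\mathcal D)$ and $\varepsilon N_0+O(\mathcal D)$, and they differ by at most one. Therefore

$$K_A=\frac{\varepsilon n}{|A|+1}+O(\mathcal D+1). \tag{13}$$

The signal visits $I_0$ at most $\varepsilon n+\mathcal D\le M/2$ times before time $n$. For $|A|=r$, let $v_A$ be the vector of states of simulator $A$ at these visits. The state of simulator $A\cup A'$ is the product of the states of simulators $A$ and $A'$. Hence $\langle v_A,v_{A'}\rangle=K_{A\cup A'}$, and the $M\times M$ matrix $\mathbf K=(K_{A\cup A'})$ has rank at most $M/2$.

Compare it with the matrix

$$\Gamma_{A,A'}=\frac1{|A\cup A'|+1}=\sum_{S\subset A\cap A'}\int_0^1w^{2r-|S|}(1-w)^{|S|}\,dw.$$

The second equality follows from the binomial theorem, since the integrands sum to $w^{|A\cup A'|}$. Each set $S$ contributes a positive semidefinite matrix. The sets of size $r$ together contribute $b_r$ times the identity, where $b_r=\int_0^1w^r(1-w)^rdw>0$.

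On the kernel of $\mathbf K$, which has dimension at least $M/2$, the quadratic form of $\varepsilon n\Gamma-\mathbf K$ is thus at least $b_r\varepsilon n$ on unit vectors. Its squared Frobenius norm is therefore at least $(M/2)(b_r\varepsilon n)^2$. By (13), the same quantity is $O(M^2(\mathcal D+1)^2)$. It follows that

$$\mathcal D+1\ge c\,\varepsilon n/\sqrt M\ge c'\,n^{r/(2r+2)},$$

which proves (ii). ∎

## References

[1] V. N. Agafonov. Normal sequences and finite automata. *Soviet Math. Dokl.*, 9:324–325, 1968.

[2] R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In *Proc. 53rd ACM STOC*, pages 14–20, 2021.

[3] J. Beck. Balanced two-colorings of finite sets in the square I. *Combinatorica*, 1:327–335, 1981.

[4] A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[5] A. Bernstein, Y. Chen, M. Colombino, E. Dall'Anese, P. Mehta, and S. Meyn. Optimal rate of convergence for quasi-stochastic approximation. arXiv:1903.07228, 2019.

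[6] S. Chen. *Consistency and Convergence Rate of Markov Chain Quasi Monte Carlo with Examples*. PhD thesis, Stanford University, 2011.

[7] S. Chen, J. Dick, and A. B. Owen. Consistency of Markov chain quasi-Monte Carlo on continuous state spaces. *Ann. Statist.*, 39(2):673–701, 2011.

[8] N. N. Chentsov. Pseudorandom numbers for modelling Markov chains. *USSR Comput. Math. Math. Phys.*, 7:218–233, 1967.

[9] J. Dick and D. Rudolf. Discrepancy estimates for variance bounding Markov chain quasi-Monte Carlo. *Electron. J. Probab.*, 19(105):1–24, 2014.

[10] J. Dick, D. Rudolf, and H. Zhu. Discrepancy bounds for uniformly ergodic Markov chain quasi-Monte Carlo. arXiv:1303.2423, 2013.

[11] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas. The power of online thinning in reducing discrepancy. arXiv:1608.02895, 2016.

[12] J. Friedman. On the road coloring problem. *Proc. Amer. Math. Soc.*, 110:1133–1135, 1990.

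[13] A. E. Holroyd and J. Propp. Rotor walks and Markov chains. arXiv:0904.4507, 2009.

[14] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[15] S. Laruelle and G. Pagès. Stochastic approximation with averaging innovation applied to finance. *Monte Carlo Methods Appl.*, 18:1–51, 2012.

[16] C. K. Lauand and S. Meyn. Approaching quartic convergence rates for quasi-stochastic approximation with application to gradient-free optimization. In *Proc. NeurIPS*, 2022. See also their arXiv:2207.06371.

[17] M. B. Levin. Discrepancy estimates of completely uniformly distributed and pseudorandom number sequences. *Internat. Math. Res. Notices*, no. 22, 1231–1251, 1999.

[18] A. B. Owen. Randomized quasi-Monte Carlo integration. arXiv:2608.17143, 2026.

[19] A. B. Owen and S. D. Tribble. A quasi-Monte Carlo Metropolis algorithm. *Proc. Natl. Acad. Sci. USA*, 102:8844–8849, 2005.

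[20] H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 22:400–407, 1951.

[21] T. Shiraga, Y. Yamauchi, S. Kijima, and M. Yamashita. Deterministic random walks for rapidly mixing chains. arXiv:1311.3749, 2013.

[22] D. Shirodkar and S. Meyn. Quasi stochastic approximation. In *Proc. American Control Conference*, 2011.

[23] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 42(5):674–690, 1997.

[24] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory*, 20(3):397–399, 1974.
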